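# A TIME–MEMORY BOUND FOR NEARLY OPTIMAL ASSIGNMENTS WITH RATINGS 0 AND 1

Claude

*Autonomous unpublished manuscript*

> A machine with $S$ bits of memory has read-only access to an $n$ by $n$ matrix of 0's and 1's. It must print, on a write-only tape, an assignment within $\varepsilon n$ of the largest. We show that for every $\delta>0$ there are constants $\varepsilon>0$ and $C$ for which this takes at least $n^2(n/S)^{1-\delta}$ steps in the worst case, provided $\log n\le S\le n/C$. The machine may be randomized and may print in any order. The proof uses a query bound of Azarmehr, Behnezhad, Roghani and Rubinstein. For optimal assignments we also give a proof independent of their bound.

## 1. INTRODUCTION

Kuhn's Simple Assignment Problem [2] asks for a largest set of 1's in a qualification matrix, no two in one row or column. Kuhn recalls that his work began beside a computer whose 256 words could not hold the linear program of a 10 by 10 problem. Apart from the ratings, his Hungarian Method need keep only $O(n)$ numbers. Within the same memory, the method of Hopcroft and Karp [3] solves the Simple Assignment Problem in $O(n^{5/2})$ steps, and comes within $\varepsilon n$ of the optimum in $O(n^2/\varepsilon)$ steps. We ask how much further the memory can be reduced.

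Borodin and Cook [4] introduced the standard method for bounding time and memory together. It has been applied to sorting [4], [6], to algebraic problems [5], and to the pairing of equal cards [10]; see [12] for further references. Memory-limited bounds have recently been found for clustering [15] and for dynamic connectivity [17]. For matchings there are two neighboring lines of work. Streaming bounds, such as [11] and [16], concern machines that make a few sequential passes over the data. The query bounds of Behnezhad, Roghani and Rubinstein [13], and of these authors with Azarmehr [14], allow free access to the data. They show that estimating the optimum takes almost $n^2$ readings, but a bound of this kind cannot exceed the size of the matrix. We know of no published bound above the order $n^2$ for a machine with free access to the matrix, even if its memory is logarithmic and its answer must be optimal.

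We prove the bound $T\ge n^2(n/S)^{1-\delta}$ stated above (Theorem 5). Thus, for a sufficiently small fixed $\varepsilon$, time $O(n^2)$ requires $\Omega(n)$ bits, and the memory used by Hopcroft and Karp is optimal to within a logarithmic factor. With $n^{o(1)}$ bits, the lower bound on the exponent of the time approaches 3 as $\varepsilon$ decreases. The result concerns printing an assignment, not computing its size.

Section 2 derives from [14] a supply of bits that are costly to learn. Section 3 builds a matrix in which every nearly optimal assignment discloses these bits many times over, in combinations that share little work. Section 4 deduces the bound. Section 5 gives an elementary example that replaces [14] when the permitted error is at most $n(S/n)^\delta$.

## 2. THE THRESHOLD PROBLEM

An *assignment* in a matrix $B$ of 0's and 1's is a set of 1's, no two in one row or column. The largest size of an assignment is denoted by $\mu(B)$. A *tree* is a deterministic decision tree that reads one entry at a time. Logarithms are to base 2.

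A *threshold problem* has an order $d$, a level $\theta$, a gap $a$ and a row bound $\Delta$, all integers, with $1\le a\le\theta\le d$. Among the $d$ by $d$ matrices with at most $\Delta$ 1's in each row, call $B$ *high* if $\mu(B)\ge\theta$ and *low* if $\mu(B)\le\theta-a$. The *difficulty* of the problem is the least depth of a randomized tree that classifies each high or low matrix correctly with probability at least $2/3$. The problem is *$\eta$-hard* if

$$a\ge d^{1-\eta},\qquad \Delta\le d^{\eta},\qquad \text{difficulty}\ge d^{2-\eta}.$$

We quote the following result.

**THEOREM 1** (Azarmehr, Behnezhad, Roghani and Rubinstein [14]). For every $\eta>0$ there is $\alpha\in(0,1)$ such that a randomized algorithm needs $\Omega(d^{2-\eta})$ readings of the adjacency matrix to estimate the matching number of a $d$-vertex graph within $\alpha d$, with probability $2/3$. This holds for bipartite graphs with all degrees at most $d^\eta$.

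The first sentence is Theorem 1 of [14]. The second records properties of the hard distribution in their Lemma 5.1. Its graphs are bipartite, as is used in their Section 4. With high probability their degrees are of order about $d^\sigma$, where $2\sigma<\eta$ (their Section 2.4).

**COROLLARY 1.** For every $\eta>0$ there is $\alpha>0$ such that, for all large $d$, some threshold problem of order $d$ and gap $\lfloor\alpha d\rfloor$ is $\eta$-hard.

PROOF. Apply Theorem 1 with $\eta/2$, and put $a=\lfloor\alpha d\rfloor$ and $\Delta=\lfloor d^{\eta/2}\rfloor$. Suppose that each of the levels $a,2a,\dots$ up to $d$ has difficulty less than $d^{2-\eta}$. The adjacency matrix $B$ of a bipartite graph has $\mu(B)$ equal to twice the matching number. Run all the tests on $B$, repeating each a constant number of times, so that with probability $2/3$ none errs. If $\theta$ is the largest level at which the answer is "high," or 0 if there is none, then $|\mu(B)-\theta|<a$. This estimate takes $O(d^{2-\eta})$ readings, contrary to Theorem 1. ∎

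A *pair* $(B_0,B_1)$ consists of one high and one low matrix, called its *blocks*. Its *key* is the index of the low block.

**LEMMA 1.** Let a threshold problem have difficulty $q$. Let $0<\gamma\le1$, and let $h\le\gamma^2q/5$ be a positive integer. There is a distribution on pairs, with a uniformly distributed key, under which no tree of depth $h$ names the key with probability greater than $\frac12+\gamma$.

PROOF. Consider the game in which one player chooses a tree $A$ of depth at most $h$ with values 0 and 1, and the other chooses a high matrix $B$ and a low matrix $B'$. The first player receives $A(B)-A(B')$.

Suppose that the value exceeds $\gamma$. Then some randomized tree has its acceptance probabilities on high and low matrices separated by an interval of length $\gamma$. Repeat it $\lceil3/\gamma^2\rceil$ times and compare the average with the midpoint of the interval. By Chebyshev's inequality this solves the threshold problem, with depth at most $4h/\gamma^2<q$, which is impossible.

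The minimax theorem therefore gives a distribution on high matrices and one on low matrices under which the acceptance probabilities of every such tree differ by at most $\gamma$. Choose the key uniformly and draw the two blocks independently from these distributions. Changing one block at a time shows that the acceptance probabilities for the two keys differ by at most $2\gamma$. ∎

The next lemma adapts the direct product argument of Drucker [9].

**LEMMA 2.** Draw $L$ independent pairs as in Lemma 1. Let a tree read at most $R$ of their entries and then name a set containing at most $p\,2^L$ vectors of $\{0,1\}^L$. The probability that the set contains the vector of keys is at most
$$p\,2^{R/h}(1+2\gamma)^L.$$

PROOF. The *view* $\rho$ of a pair is the sequence of readings made in it, with their answers. Let $w(\rho)\in[1,2]$ be twice the conditional probability of the likelier key.

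If $\rho$ has length at most $h$, let $V(\rho)$ be the largest expected final value of $w$ obtainable by continuing to at most $h$ readings in all. For a longer view, let $V$ keep the value it had after $h$ readings. Then $V\ge1$, one further reading cannot increase $V$ in expectation, and $V(\emptyset)\le1+2\gamma$ by Lemma 1.

At any node of the tree the pairs are conditionally independent, each conditioned on its own view. A reading changes only one view. Hence the product of the $L$ values of $V$ has expectation at most $(1+2\gamma)^L$ at the leaves.

At a leaf, $w\le V$ for views of length at most $h$. There are at most $R/h$ longer views, and for them $w\le2V$. Each vector of keys thus has conditional probability at most
$$2^{-L}\prod w\le2^{-L}\,2^{R/h}\prod V.$$
Sum over the named set and take expectations. ∎

## 3. THE COMPOUND ASSIGNMENT PROBLEM

The principle of the construction is visible with four individuals and five jobs:

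$$\begin{bmatrix} b_0&0&1&0&0\\ 0&b_1&0&1&0\\ 0&0&1&0&1\\ 0&0&0&1&1\end{bmatrix},\qquad b_0+b_1=1.$$

Suppose that all four individuals are assigned. If $b_0=0$, individual 1 takes job 3 and drives individual 3 into job 5. If $b_1=0$, individual 4 is driven there instead. The holder of job 5 therefore discloses the key of the pair $(b_0,b_1)$. We shall have many such jobs, called *posts*, each disclosing $c$ keys.

Fix a threshold problem and positive integers $c\ge3$, $k$ and $\lambda$. Put
$$D=\lfloor a/2^{c-1}\rfloor,\qquad K=\lambda k,\qquad L=cK,\qquad H=KD,$$
and assume that
$$D\ge1,\qquad \lambda^{c-2}\ge30cD. \tag{1}$$
There will be $H$ posts and $L$ pairs. The pairs are divided into $c$ groups of $K$.

**LEMMA 3.** Each post can be linked to one pair from every group so that each pair is linked to $D$ posts, and any $k$ posts have distinct representatives among the pairs linked to them.

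PROOF. For each group independently, distribute the posts at random, $D$ to each pair. The probability that some $j\le k$ posts have all their links within a set of $j$ pairs is at most
$$\binom{KD}{j}\binom{cK}{j}\Big(\frac jK\Big)^{cj}\le\Big(e^2cD\,(j/K)^{c-2}\Big)^j\le4^{-j}.$$
These probabilities sum to less than 1. Choose links for which none of the events occurs, and apply Hall's theorem [1]. ∎

Fix these links. Given $L$ pairs, form a qualification matrix $Q$ as follows.

1. Each of the $2L$ blocks has its own $d$ individuals and $d$ *block jobs*, with the qualifications given by the block.
2. Each block has $d-\theta$ *spare jobs*, for which all its individuals qualify.
3. Each post is a job with $2^c$ new individuals, its *candidates*, indexed by the vectors $x\in\{0,1\}^c$. They all qualify for the post.
4. For $i=1,\dots,c$, candidate $x$ qualifies for a new *side job*. This job is attached to block $x_i$ of the $i$th pair linked to the post, and all individuals of that block also qualify for it.

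There are no other qualifications. Each block has $a'=2^{c-1}D\le a$ side jobs attached to it. Since $a'\le\theta$, there are at most $5cKd$ individuals and at most $5cKd$ jobs. Rows and columns of 0's bring $Q$ to any desired order $n\ge5cKd$.

An *appointment* places a candidate in his post. A candidate, and his appointment, are called *right* if his index $x$ lists the keys of the $c$ pairs linked to the post. Other candidates and appointments are *wrong*.

**THEOREM 2.** An assignment in $Q$ of size at least $\mu(Q)-E$ contains at least $H-E$ right appointments.

PROOF. At most $d$ individuals of a high block can be assigned, at most $\mu(B)+(d-\theta)+a'$ of a low block $B$, and at most $2^cH$ candidates.

These bounds can be attained together. A high block places all its individuals in block jobs and spare jobs. A low block places $\mu(B)$ individuals in block jobs and has at least $d-\theta+a'$ left to fill its spare and side jobs. Every wrong candidate has a side job attached to a high block, and takes it. The right candidates take the posts. Hence $\mu(Q)$ is the sum of the bounds.

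Now suppose that a right candidate does not hold his post. If he is unassigned, the bound for the candidates falls by one. Otherwise he holds a side job of a low block, and the bound for that block falls by one. These losses add over different candidates, so there are at most $E$ of them. ∎

The blocks fill only a small part of $Q$. To make them hard to find, we permute the $N=2Ld$ columns of the block jobs uniformly at random. A *block entry* is an entry whose row and column come from the same block.

**LEMMA 4.** Fix the blocks and a positive integer $F$. A tree of depth $t\le FN/(21(\Delta+1))$ reads $Fd$ or more distinct block entries with probability at most $d\,e^{-F}$.

PROOF. For a residue $s$ modulo $d$, *mark* in each block all the 1's and all the entries $(i,j)$ with $j-i\equiv s$, the indices being those before permutation. If $Fd$ distinct block entries are read, then for some $s$ at least $F$ of them have $j-i\equiv s$, and these lie in distinct columns. It suffices to fix $s$ and show that marked entries are read in $F$ distinct columns with probability at most $e^{-F}$. We may assume $F\le N$.

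Call the first reading of a marked entry in a column a *discovery*. Record the times of the first $F$ discoveries. For each, record also which marked entry of its row was read. There are at most $\binom tF(\Delta+1)^F$ records.

A record determines the run up to the $F$th discovery. Readings outside the permuted columns have fixed answers. At a discovery, the record identifies the column in the position read, and all later answers in that position are then known. Every other reading has answer 0, because all 1's in these columns are marked.

A record therefore prescribes the positions of $F$ distinct columns, and has probability at most $(N-F)!/N!\le(e/N)^F$. The total is at most
$$\Big(\frac{e^2t(\Delta+1)}{FN}\Big)^F\le e^{-F}. \qquad ∎$$

Now put $\gamma=1/(64c\lambda)$, take $h$ as in Lemma 1, and assume that $h\ge32d$. Let
$$f=\Big\lfloor\frac h{32d}\Big\rfloor,\qquad t=\Big\lfloor\frac{kfN}{21(\Delta+1)}\Big\rfloor. \tag{2}$$
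Form $Q$ from $L$ independent pairs drawn as in Lemma 1, with an independent permutation of the block jobs.

**THEOREM 3.** Let each leaf of a tree of depth at most $t$ list either nothing or $k$ appointments to distinct posts. The probability that the tree lists at least $3k/4$ right appointments for $Q$ is at most
$$e^{-k/16}+d\,e^{-k}.$$

PROOF. By Lemma 3, each nonempty list yields guesses at $k$ distinct keys, one from each appointment. A right appointment yields a correct guess. By Hoeffding's inequality, the vectors agreeing with at least $3k/4$ of the guesses form a fraction at most $e^{-k/8}$ of $\{0,1\}^L$.

Stop the tree, listing nothing, once it has read $kfd$ distinct block entries. By Lemma 4 this happens with probability at most $d\,e^{-kf}\le d\,e^{-k}$. For each fixed permutation the stopped tree is a tree on the pairs, of depth at most $kfd\le kh/32$. Since $2\gamma L=k/32$, Lemma 2 bounds its chance of success by
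$$e^{-k/8}\,2^{k/32}\,e^{k/32}\le e^{-k/16}. \qquad ∎$$

## 4. THE LOWER BOUND

We use the branching programs of [4]. A *program* of time $T$ and memory $S$ is a directed graph with layers $0,\dots,T$, each of at most $2^S$ nodes, and with a starting node in layer 0. Each node before the last layer names an entry of the matrix and has two arcs to the next layer, one for each answer. An arc may print any list of positions $(i,j)$. A *randomized program* is a probability distribution on programs.

This model includes any machine with $S$ bits of state, a read-only input and a write-only output. Only readings are charged; arithmetic and random bits are free.

A run *succeeds to within $E$* on $Q$ if no two items in the printed list share a row or column, and at least $\mu(Q)-E$ of the printed positions hold 1's. Since positions holding 0's are allowed, this also covers Kuhn's General Assignment Problem with the ratings $r_{ij}=1+q_{ij}$.

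**THEOREM 4.** Let $0<\eta<1/6$. Suppose that for all large $d$ there is an $\eta$-hard threshold problem of order $d$ and gap $a(d)$. Then there are constants $\beta>0$ and $C$ with the following property. Let $\log n\le S\le n/C$ and $d=\lfloor(n/S)^{1-\eta}\rfloor$. If a randomized program of memory $S$ succeeds to within $\beta n\,a(d)/d$ on each $n$ by $n$ matrix with probability at least $2^{-S}$, then its time satisfies
$$T\ge n^2(n/S)^{1-6\eta}.$$

PROOF. We take $C$ large, so that $n/S$ and $d$ are large. Implied constants do not depend on $n$ or $S$. In Section 3 choose
$$c=\lceil1/\eta\rceil+3,\qquad \lambda=\lceil d^\eta\rceil,\qquad k=\Big\lfloor\frac n{5c\lambda d}\Big\rfloor,\qquad h=\Big\lfloor\frac{\gamma^2d^{2-\eta}}5\Big\rfloor .$$

Condition (1) holds because $a(d)\ge d^{1-\eta}$, $D\le d$ and $\lambda^{c-2}\ge d^{1+\eta}$. We have $5cKd\le n$. Since $\lambda d\le2(n/S)^{1-\eta^2}$, we also have $k\ge64S$. Further, $h=\Theta(d^{2-3\eta})\ge32d$, and
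$$N=\Theta(n),\qquad H=\Theta(n\,a(d)/d),\qquad f=\Theta(d^{1-3\eta}). \tag{3}$$
Choose $\beta$ so that the permitted error is at most $H/8$. By averaging, some deterministic program of time $T$ and memory $S$ succeeds on the random matrix $Q$ with probability at least $2^{-S}$.

Cut this program into $\lceil T/t\rceil$ *stages* of at most $t$ readings, and suppose that
$$\lceil T/t\rceil\le H/(4k). \tag{4}$$
By Theorem 2, a successful run prints at least $7H/8$ right appointments. Since each post is filled at most once, it prints at most $H/8$ wrong ones.

Divide the appointments printed in each stage into consecutive *batches* of $k$, discarding the remainder. By (4), at most $H/4$ are discarded in all. The batches thus hold at least $5H/8$ appointments, of which at most one fifth are wrong. Some batch therefore consists of $k$ appointments to distinct posts, at least $3k/4$ of them right.

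Such a batch is specified by a stage, the node at which the stage begins, and the number of the batch within the stage. There are at most $n\cdot2^S\cdot n\le2^{3S}$ choices. Each choice defines a tree of depth at most $t$: start at the chosen node, run to the end of the stage, and list the chosen batch if it exists and concerns distinct posts. By Theorem 3, the probability of success is at most
$$2^{3S}\big(e^{-4S}+2^Se^{-64S}\big)<2^{-S}.$$

Hence (4) is false. As $H/(4k)=\lambda D/4$ is large, (2) and (3) give
$$T=\Omega\Big(\frac{tH}k\Big)=\Omega\Big(\frac{fNH}{d^\eta}\Big)=\Omega\big(n^2d^{1-5\eta}\big).$$
Since $(1-\eta)(1-5\eta)>1-6\eta$, the theorem follows for large $C$. ∎

Corollary 1 supplies threshold problems with $a(d)/d$ bounded away from zero. Taking $\eta=\delta/6$, where we may assume $\delta<1$, we obtain the main result.

**THEOREM 5.** For every $\delta>0$ there are $\varepsilon>0$ and $C$ with the following property. Let $\log n\le S\le n/C$. A randomized program of memory $S$ that succeeds to within $\varepsilon n$ on each $n$ by $n$ matrix of 0's and 1's, with probability at least $2^{-S}$, has time
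$$T\ge n^2(n/S)^{1-\delta}.$$
In particular, $TS\ge n^{3-\delta}$.

Since $\mu(Q)\le n$, the bound also applies to programs that attain the fraction $1-\varepsilon$ of the optimum.

## 5. AN EXAMPLE

We now construct $\eta$-hard threshold problems directly. Their gaps are smaller than those of Corollary 1, but suffice for Theorem 4. The use of correlated coins on a hidden induced matching comes from Fischer et al. [7]. The use of an expander to make short sums of random bits independent comes from Siegel [8]. We alternate the two. Each round shrinks the construction by a fixed factor, 5120, and raises the cost of learning a bit by a factor as large as we please.

**Wires and devices.** A *wire* is a pair of columns, numbered 0 and 1, together with a value. The column numbered by the value is *true*, and the other is *false*. A *device* is a set of rows that qualify only for its own private columns and for columns of its input and output wires. For the values that occur, a device with $w$ outputs must satisfy two conditions.

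- (a) All its rows can be assigned to private columns, false input columns and true output columns.
- (b) Some set $U$ of its rows qualifies only for true columns and for at most $|U|-w$ private columns.

We need three devices. Sums of bits are taken modulo 2.

The *source* has no inputs, $W$ outputs with prescribed values, and $W$ rows. The rows are put in a uniformly random one-to-one correspondence with the wires. Each row qualifies only for the true column of its wire. Both conditions hold, with $U$ the set of all rows.

An *adder* receives 64 wires for each of six bits and has one output, carrying their sum. It has a row for each $x\in\{0,1\}^6$. This row qualifies for output column $\sum x_i$ and, for each $i$, for column $x_i$ of its own wire for bit $i$. The row whose index equals the six bits takes the true output column, and forms $U$. Every other row has a false input column to take.

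A *cube* decodes a bit $b$ from a random *code*. Choose a direction $\tau\in\{1,\dots,m\}$ uniformly. Let $J_\tau$ consist of the edges $(x,x+e_\tau)$ of the $m$-dimensional cube for which $x$ has even weight and $x_\tau=0$. These $2^{m-2}$ edges are disjoint, and no other edge joins two of their ends. Independently for each of them, label the two ends by uniformly random bits whose sum is $b$. Other vertices have no label. The code consists of the $2^{m+1}$ bits $z_{v,i}$, $i\in\{0,1\}$, where $z_{v,i}=1$ exactly when vertex $v$ has label $i$.

The cube receives two wires for each code bit and has $2^{m-2}$ outputs, all carrying $b$. For each $(i,j)\in\{0,1\}^2$ it has the following rows and columns, each row using an input wire of its own.

- For each odd vertex $y$ there are a private column $(y,i,j)$ and a *guard* row. The guard qualifies for this column and for column 0 of a wire carrying $z_{y,1-j}$.
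- For each even vertex $x$ there is a row $(x,i,j)$. It qualifies for column 1 of a wire carrying $z_{x,i}$, for the columns $(y,i,j)$ with $y$ adjacent to $x$, and for column $i+j$ of every output.

Call a row *active* if the input column for which it qualifies is true. Inactive rows take their input columns, and active guards take their private columns. Column $(y,i,j)$ then remains open exactly when $y$ has label $1-j$.

Row $(x,i,j)$ is active exactly when $x$ has label $i$. The only labelled neighbor of $x$ is then its partner $y$ in $J_\tau$. If $y$ has label $1-j$, the row takes $(y,i,j)$. Otherwise $i+j=b$ and all private columns of the row are held by active guards. Each edge of $J_\tau$ gives exactly one row of this last kind, and these rows take the $2^{m-2}$ true output columns. This proves (a). The same rows, together with the active guards, form a set $U$ for (b).

**The matrix.** Fix an integer $g\ge3$, put $m=g^22^g$, and let $r$ and $M$ be positive integers. Let $s$ be a uniformly random bit. For $\ell=0,\dots,r$, *round* $\ell$ has $M_\ell=5120^{r-\ell}M$ bits called *seeds*. The seeds of round $r$ all equal $s$. All other seeds are independent and uniform. Each seed of a round $\ell\ge1$ is given a code, using independent random choices.

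Each code bit of round $\ell$ has five *slots*, filled by seeds of round $\ell-1$ in a fixed way to be chosen below. Every such seed fills $2^{m-9}$ slots; this is consistent because $5\cdot2^{m+1}=5120\cdot2^{m-9}$. The *mask* of a code bit is the sum of that bit and the seeds in its five slots.

The source supplies $2^{m-2}$ wires for each seed of round 0 and 128 wires for every mask. Two adders recover two wires for each code bit from its mask and its slots. They use $128\cdot2^{m-9}=2^{m-2}$ wires of each seed of the preceding round. Cubes then supply $2^{m-2}$ wires for each seed of the present round. Finally, for each output wire of a cube of round $r$, add a *test* row qualified only for its column 1.

Only the rows of the source depend on the random choices. The number of 1's in a row is bounded in terms of $m$. The numbers of rows and columns are at most $AM_0$, where $A$ depends only on $m$, and $W\ge M_0$. Let $\theta$ be the number of rows.

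**LEMMA 5.** If $s=0$ then $\mu=\theta$. If $s=1$ then $\mu\le\theta-2^{m-2}M$.

PROOF. Each wire is the output of exactly one device and the input of at most one. The assignments in (a) are therefore compatible. If $s=0$, they leave the columns of the test rows free.

By (b), the union of the sets $U$ qualifies for no more columns than it has rows. If $s=1$, the $2^{m-2}M$ test rows qualify only for true columns, which are already included in this count. At least that many rows must remain unassigned. ∎

Put $F=\lfloor M/2^m\rfloor$, and assume $F\ge1$.

**LEMMA 6.** The slots can be filled so that, for any $j\le F$ code bits of one round, at least $j$ seeds occur exactly once in their $5j$ slots.

PROOF. Fill the slots of round $\ell$ at random with the required multiplicities, and write $P=M_{\ell-1}$. The probability that the slots of some $j$ code bits lie within a set of $3j$ seeds is at most
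$$\binom{2^{m-9}P/5}{j}\binom P{3j}\Big(\frac{3j}P\Big)^{5j}\le\Big(\frac{9e^4}5\cdot\frac{2^{m-9}j}P\Big)^j\le5^{-j}.$$
Some filling avoids all these events. If $5j$ slots contain more than $3j$ different seeds, at least $j$ of those seeds occur only once. ∎

Fix such a filling. In *game $\ell$* a randomized player tries to name $s$. He may read seeds of round $\ell$, and at most $F$ masks of later rounds. His *cost* is the expected number of seeds read. We assume that he never repeats a reading.

**LEMMA 7.** For $1\le\ell\le r$, a strategy of cost $X$ in game $\ell-1$ yields a strategy of cost at most $2X/g$ in game $\ell$, with the same probability of success.

PROOF. Requests for masks of rounds after $\ell$ are passed on unchanged. The other requests are simulated in two steps.

First we answer them by reading code bits of round $\ell$. Each request asks for a linear form in the seeds of round $\ell-1$, plus a code bit in the case of a mask. These seeds are uniform and independent of the codes and of all later data. If the form is linearly independent of the earlier ones, answer with a fresh coin. Otherwise choose a set of requests, including the present one, whose forms sum to zero. Read the code bits of the masks in this set, and give the answer that they and the earlier answers force. The answers have the correct joint distribution.

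Let $Z$ be the set of code bits read, so that $|Z|\le F$. Consider a seed that occurs exactly once in the slots of $Z$. The corresponding mask belongs to one of the chosen sets, and no other mask in that set contains the seed. Since the forms sum to zero, the seed itself was requested. By Lemma 6, $|Z|$ is at most the number of seeds requested. Its expectation is thus at most $X$.

Next we simulate the codes by reading seeds of round $\ell$. Choose the directions privately. When the first end of an edge of $J_\tau$ is examined, label it with a fresh coin. The seed need be read only when both ends of such an edge have been examined.

To bound the chance of this, fix one code. Condition on the seeds of round $\ell$, the other codes, the later masks, and the coins of the strategy obtained in the first step. The direction $\tau$ remains uniform, and the strategy becomes a tree on the bits of this code. Suppose that it makes $Y$ readings. If it makes any at all, then $Y\ge1$ on every branch.

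The first $g$ levels of this tree have fewer than $2^g$ nodes. Each examines a vertex adjacent to at most $g$ vertices examined earlier on its branch. The resulting edges have at most $g2^g$ directions in all, and $\tau$ is among them with probability at most $g2^g/m=1/g$. The seed is therefore read with probability at most
$$\frac1g+\Pr(Y>g)\le\frac{2\,\mathbb E Y}{g}.$$
The last bound also holds if the tree makes no reading. Average over the conditioning and sum over the codes. ∎

**THEOREM 6.** For every $\eta\in(0,1)$ and all large $d$, the construction yields an $\eta$-hard threshold problem of order $d$ whose row bound is independent of $d$.

PROOF. Choose $g$ with $(g/2)^{\eta/2}\ge5120$, and let $r$ be least with $(g/2)^r\ge10d$. Then $5120^r=O(d^{\eta/2})$. Put $M=\lfloor d/(A\,5120^r)\rfloor$ and pad the matrix with 0's to order $d$. Both $M$ and $F$ are $\Omega(d^{1-\eta/2})$, and $W=\Omega(d)$. By Lemma 5, the matrix is high or low according to $s$, with gap $2^{m-2}M\ge d^{1-\eta}$.

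A tree of depth $q\le FW/21$ that tries to name $s$ gives a strategy in game 0. Choose the correspondence in the source privately. Read the value of a wire only when the tree *hits* it, that is, reads one of its two columns in its own source row. Give up when $F$ distinct wires have been hit.

With the values fixed, the times at which the first $F$ wires are hit determine the run up to that point, as in Lemma 4. They also determine the rows of those $F$ wires. The chance of giving up is thus at most
$$\binom qF\frac{(W-F)!}{W!}\le\Big(\frac{e^2q}{FW}\Big)^F\le e^{-F}.$$

This strategy reads at most $F$ masks and has cost at most $F\le d$. Applying Lemma 7 $r$ times gives a strategy in game $r$ of cost at most $1/10$. In that game a player who reads no seed has no information about $s$. The tree therefore succeeds with probability at most $\frac12+\frac1{10}+e^{-F}<\frac23$. By averaging, the same holds for randomized trees. The difficulty exceeds $FW/21=\Omega(d^{2-\eta/2})$, and hence exceeds $d^{2-\eta}$ for large $d$. ∎

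Insert these problems in Theorem 4 with $\eta=\delta/6$. The permitted error is at least $\beta n(S/n)^\eta$, which exceeds $n(S/n)^\delta$ when $n/S$ is large. We have thus proved, without Theorem 1:

**COROLLARY 2.** For every $\delta\in(0,1)$ there is $C$ with the following property. Let $\log n\le S\le n/C$. A randomized program of memory $S$ that succeeds to within $n(S/n)^\delta$ on each $n$ by $n$ matrix of 0's and 1's, with probability at least $2^{-S}$, has time at least $n^2(n/S)^{1-\delta}$. In particular, this holds for every such program that prints an optimal assignment.

## BIBLIOGRAPHY

[1] Hall, P., "On Representatives of Subsets," J. London Math. Soc. 10 (1935) 26–30.

[2] Kuhn, H. W., "The Hungarian Method for the Assignment Problem," Naval Res. Logist. Quart. 2 (1955) 83–97; reprinted with an introduction by the author in *50 Years of Integer Programming 1958–2008*, Springer, 2010.

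[3] Hopcroft, J. E. and Karp, R. M., "An $n^{5/2}$ Algorithm for Maximum Matchings in Bipartite Graphs," SIAM J. Comput. 2 (1973) 225–231.

[4] Borodin, A. and Cook, S., "A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation," SIAM J. Comput. 11 (1982) 287–297.

[5] Abrahamson, K., "Time-Space Tradeoffs for Algebraic Problems on General Sequential Machines," J. Comput. System Sci. 43 (1991) 269–289.

[6] Beame, P., "A General Sequential Time-Space Tradeoff for Finding Unique Elements," SIAM J. Comput. 20 (1991) 270–277.

[7] Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A., "Monotonicity Testing over General Poset Domains," Proc. 34th STOC (2002) 474–483.

[8] Siegel, A., "On Universal Classes of Extremely Random Constant-Time Hash Functions," SIAM J. Comput. 33 (2004) 505–543.

[9] Drucker, A., "Improved Direct Product Theorems for Randomized Query Complexity," Comput. Complexity 21 (2012) 197–244.

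[10] Chakrabarti, A. and Chen, Y., "Time-Space Tradeoffs for the Memory Game," arXiv:1712.01330 (2017).

[11] Assadi, S. and Raz, R., "Near-Quadratic Lower Bounds for Two-Pass Graph Streaming Algorithms," arXiv:2009.01161 (2020).

[12] Yu, H. and Zhan, W., "Randomized vs. Deterministic Separation in Time-Space Tradeoffs of Multi-Output Functions," arXiv:2306.15817 (2023).

[13] Behnezhad, S., Roghani, M. and Rubinstein, A., "Approximating Maximum Matching Requires Almost Quadratic Time," arXiv:2406.08595 (2024).

[14] Azarmehr, A., Behnezhad, S., Roghani, M. and Rubinstein, A., "Tight Pair Query Lower Bounds for Matching and Earth Mover's Distance," arXiv:2510.16351 (2025).

[15] Garg, S., He, S. and Papakonstantinou, P. A., "Query Lower Bounds for Correlation Clustering under Memory Constraints," arXiv:2605.23104 (2026).

[16] Liu, Y. P., Naidu, K., Nguyen, H.-A. and Sundaresan, J., "An Unconditional Space-Approximation Lower Bound for Semi-Streaming Matching," arXiv:2610.36577 (2026).

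[17] Aryanfard, B., Henzinger, M., Kuszmaul, J., Nogler, J. and Vassilevska Williams, V., "Connectivity in a New Bounded-Space Dynamic Model," arXiv:2611.08351 (2026).
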